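# On the Size of Integrality Gap Instances for Directed Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the directed Steiner tree problem, a root must be connected to $k$ terminals as cheaply as possible in an $n$-vertex digraph with nonnegative edge weights. Zosin and Khuller showed that the flow LP has integrality gap $\Omega(\sqrt k)$, using graphs with $k^{\Theta(\sqrt k)}$ vertices. We show that on graphs with at most $n=k^m$ vertices, for any $m>1$, the worst gap lies between $\frac19 k^{1/2-3/(2m)}$ and $O(k^{1/2-1/(28m)})$. Hence $k^{\Theta(\log k)}$ vertices are necessary and sufficient for a gap of $\Omega(\sqrt k)$. For fixed $0<\epsilon<1/2$ and large $k$, the size needed for a gap of $k^{1/2-\epsilon}$ is $k^{\Theta(1/\epsilon)}$. We also construct graphs with gap $\Omega(n^{2/15})$, improving the bound $\Omega(n^{0.0418})$ of Li and Laekhanukit.

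## 1 Introduction

An instance of the directed Steiner tree problem consists of a digraph $G=(V,E)$ on $n$ vertices, edge weights $w(e)\ge 0$, a root $r$, and a set $S\subseteq V\setminus\{r\}$ of $k$ terminals, all reachable from $r$. The task is to find the lightest tree that is directed away from $r$ and contains $S$.

For each fixed $\epsilon>0$, a ratio of $O(k^\epsilon)$ is achievable in polynomial time [3, 11]. This paper concerns the natural flow relaxation. Zosin and Khuller [13] proved that its integrality gap is $\Omega(\sqrt k)$. Their graph has a vertex for every set of $\sqrt k$ terminals, so their bound is less than logarithmic in $n$. Halperin et al. [6] obtained a gap of $\Omega(\log^2 n/(\log\log n)^2)$. Li and Laekhanukit [7] obtained $\Omega(n^{0.0418})$ on graphs of size polynomial in $k$, but their bound is far below $\sqrt k$.

Lift-and-project methods reduce the gap on graphs with few levels [4, 8]. Recently Hajiaghayi and Yun [5] and Belgi and Nutov [2], among others, proved conditional hardness results and lower bounds for stronger relaxations. Both papers quote the exponent $0.0418$ for the flow LP, and we know of no better published one.

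Our first result says how large a graph must be for its gap to approach $\sqrt k$. Let $\Gamma(k,n)$ be the worst gap over instances with at most $k$ terminals and at most $n$ vertices. For $2\le k<n$ and $m=\log n/\log k$, Theorems 3.1 and 4.1 give

$$\tfrac19\,k^{\frac12-\frac{3}{2m}}\;\le\;\Gamma(k,n)\;\le\;O\!\left(k^{\frac12-\frac1{28m}}\right),$$

where the hidden constant is absolute. So the gap of Zosin and Khuller already occurs with $k^{O(\log k)}$ vertices, and it cannot occur with $k^{o(\log k)}$. The lower bound uses five levels of nodes, as in [13]. The upper bound holds for all digraphs.

Our second result, Theorem 4.2, is a gap of $\Omega(n^{2/15})$ on graphs with seven levels. This more than triples the exponent of [7]. All of these bounds hold both for the usual flow LP and for the minimum density LP studied in [13].

We now describe the ideas and their sources. The graphs of [7, 13] come from arrays whose color classes are, exactly or approximately, induced matchings. Alon, Moitra and Sudakov [1] obtain induced matchings as the orbits of a linear code that swaps symbols between two strings, and we start from their idea. We let the code act by more general shifts on cells that each hold one bit. We also allow several ways of dividing the cells between the two strings. Finally, we count the conflicting pairs codeword by codeword, where [1] uses a threshold on Hamming distance. For the second result we place two such arrays in series, which spreads the vertices more evenly over the levels.

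For the upper bound we sample two vertices on a flow path, one near the terminal and one far from it. If the gap is close to $\sqrt k$, the near vertex must have large entropy, and so the graph has many vertices. The proof uses conditionally independent copies of a random variable, a device familiar from Zhang and Yeung [12]. Entropy was used to bound induced matching decompositions in [1].

## 2 Directed Steiner Trees and Density

All trees are rooted at $r$ and directed away from it. The *density* of a tree containing at least one terminal is its weight divided by its number of terminals. Let $\mathrm{OPT}$ be the weight of an optimal Steiner tree, and let $d_{\mathrm{OPT}}$ be the least density of a tree.

Both relaxations minimize $\sum_e w(e)x_e$ over capacities $x_e\ge0$.

- In the *flow LP*, the capacities must support a flow of value 1 from $r$ to $t$, for each terminal $t$ separately. We write $\mathrm{LP}$ for its value.
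- In the *density LP*, called the unit-flow LP in [13], they must support a flow of value $a_t$ from $r$ to each $t$ separately. Here the $a_t\ge 0$ are variables with sum 1. We write $\mathrm{LP}_d$ for its value.

Dividing a solution of the first LP by $k$ shows that $\mathrm{LP}_d\le \mathrm{LP}/k$. The two gaps are $\mathrm{OPT}/\mathrm{LP}$ and $d_{\mathrm{OPT}}/\mathrm{LP}_d$, with $0/0$ read as 1. Every statement about $\Gamma(k,n)$ below holds for either gap.

Fix $n\ge2$, and for $1\le j\le n$ put

$$\phi(j)=\sqrt j\,\exp\!\left(-\frac{\ln^2 j}{28\ln n}\right).$$

The usual greedy argument (see [3]) reduces the upper bound to finding one good tree.

**LEMMA 2.1.** *Suppose that, for each $j$, every instance with at most $n$ vertices and $j$ terminals has a tree of density at most $K\cdot\mathrm{LP}\cdot\phi(j)/j$. Then $\Gamma(k,n)\le \frac73K\phi(k)$ for all $k<n$.*

*Proof.* The derivative of $\ln\phi(j)$ with respect to $\ln j$ lies in $[3/7,1/2]$. Hence $\phi(j)$ increases, $\phi(j)/j$ decreases, and

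$$\sum_{j=1}^k\frac{\phi(j)}j\le \phi(k)\,k^{-3/7}\sum_{j=1}^k j^{-4/7}\le\frac73\phi(k).\tag{1}$$

As $\phi$ increases, it suffices to consider instances with exactly $k$ terminals.

For the flow LP, apply the hypothesis repeatedly to the terminals not yet reached. Removing terminals from $S$ does not increase $\mathrm{LP}$. If $j$ terminals remain and the next tree reaches $j'$ of them, its weight is at most $K\cdot\mathrm{LP}\sum_{j-j'<i\le j}\phi(i)/i$. Add up these weights and use (1).

For the density LP, take an optimal solution and number the terminals so that $a_1\ge\dots\ge a_k$. If $a_j>0$, the capacities $x/a_j$ are feasible for the flow LP on the first $j$ terminals. Therefore $a_j\,d_{\mathrm{OPT}}\le K\cdot \mathrm{LP}_d\cdot\phi(j)/j$ for every $j$. Sum over $j$ and use (1). ∎

## 3 Finding Low Density Trees in Small Graphs

We write $H$ for entropy and $I$ for mutual information, both with natural logarithms. Given finite random variables $X,Y,Z$, define *copies* $X_1,X_2,\dots$ as follows. Conditionally on $Z$, each copy has the distribution of $X$ given $Z$, and the copies are independent of each other and of $(X,Y)$.

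**LEMMA 3.1.** *Let $\alpha,\beta>0$, and suppose that*

$$H(X\mid Y)-H(X\mid Z)\ge\alpha,\qquad H(X_1\mid Y)-H(X\mid Z)\le\beta .$$

*Then $H(Z)\ge\alpha^2/(2\beta)$.*

*Proof.* Write $X_{\le i}=(X_1,\dots,X_i)$. We have

$$I(X;X_{\le i}\mid Y)\le H(X_{\le i}\mid Y)-H(X_{\le i}\mid X,Y,Z)\le iH(X_1\mid Y)-iH(X\mid Z)\le i\beta .$$

The tuples $(X_{\le i},X)$ and $(X_{\le i},X_{i+1})$ have the same distribution, so

$$H(X_{i+1}\mid X_{\le i})=H(X\mid X_{\le i})\ge H(X\mid Y,X_{\le i})\ge H(X\mid Y)-i\beta .$$

Take $j=\lceil\alpha/\beta\rceil$. By the chain rule,

$$H(Z)\ge I(Z;X_{\le j})=\sum_{i=0}^{j-1}\big(H(X_{i+1}\mid X_{\le i})-H(X\mid Z)\big)\ge\sum_{i=0}^{j-1}(\alpha-i\beta).$$

The last sum is at least $\int_0^{\alpha/\beta}(\alpha-t\beta)\,dt=\alpha^2/(2\beta)$. ∎

**LEMMA 3.2.** *There is an absolute constant $K$ such that every instance with at most $n$ vertices and $k$ terminals has a tree of density at most $K\cdot\mathrm{LP}\cdot\phi(k)/k$.*

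*Proof.* We may assume $d_{\mathrm{OPT}}>0$ and scale the weights so that $d_{\mathrm{OPT}}=1$. A subgraph in which $r$ reaches $j$ terminals then has weight at least $j$. In particular every path from $r$ to a terminal has weight at least 1, so $\mathrm{LP}\ge1$.

We must show that $\mathrm{LP}\ge k/(K\phi(k))$. Since $\phi(k)\ge1$, a large enough $K$ handles all $k$ below any fixed constant. So assume that $k$ exceeds a sufficiently large absolute constant. Put

$$\beta=\frac{\ln^2k}{14\ln n}\le\frac{\ln k}{14},\qquad L=\sqrt{\frac{ke^\beta}{66}}=\frac{k}{\sqrt{66}\,\phi(k)},\qquad \ell=\frac{k}{12L\ln k}.$$

As $L\le k^{15/28}$, we have $\ell\ge1/2$. Suppose that $\mathrm{LP}\le L/2$, which also gives $L\ge2$. It suffices to derive a contradiction.

*Step 1: two vertices on a random path.* Let $x$ be an optimal solution of the flow LP. For each terminal, decompose its flow into simple paths and discard the cycles. The paths have mean weight at most $L/2$, so those of weight at most $L$ carry at least half of the flow.

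Choose a terminal $X$ uniformly. Then choose one of its paths $\Pi$ of weight at most $L$, with probability proportional to its flow. For every edge $e$ and terminal $t$,

$$\Pr[e\in\Pi\mid X=t]\le2x_e .$$

Independently choose $\theta$ uniformly from $(0,1)$. For $a>0$, let $V_a$ be the first vertex of $\Pi$ after which the remaining weight of $\Pi$ is at most $a\theta$. Suppose that $\Pi$ enters a vertex $v$ along the edge $e$. Then $V_a=v$ exactly when $a\theta$ falls in a certain interval of length $w(e)$. Hence $\Pr[V_a=v\mid X=t]\le\sigma_a(v)$ for all $t$, where

$$\sigma_a(r)=1,\qquad \sigma_a(v)=\frac2a\sum_{e\text{ entering }v}w(e)x_e\quad(v\ne r).$$

We have $\sum_v\sigma_a(v)\le1+L/a$. With $p_a(v)=\Pr[V_a=v]$, Jensen's inequality gives

$$I(X;V_a)\le \mathbb E\,\ln\frac{\sigma_a(V_a)}{p_a(V_a)}\le\ln(1+L/a).$$

Set $Y=V_\ell$ and $Z=V_{1/2}$. Note that $1+2L\le3L$ and $1+L/\ell=1+\frac2{11}e^\beta\ln k\le e^\beta\ln k$. Thus

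$$H(X\mid Z)\ge\ln\frac k{3L},\qquad H(X\mid Y)\ge\ln k-\beta-\ln\ln k.\tag{2}$$

The vertex $Y$ comes no later than $Z$ on $\Pi$. So we always have $\mathrm{dist}(r,Y)\le L$, $\mathrm{dist}(Y,Z)\le\ell$ and $\mathrm{dist}(Z,X)\le1/2$.

*Step 2: a greedy tree below $Y$.* Let $B(v)$ be the set of terminals $t$ with $\mathrm{dist}(v,t)\le1/2$. For each vertex $y$ with $\mathrm{dist}(r,y)\le L$, build a set $D(y)$, starting from the empty set. While some vertex $v$ has

$$\mathrm{dist}(y,v)\le\ell\quad\text{and}\quad|B(v)\setminus D(y)|\ge4\ell,$$

add $B(v)$ to $D(y)$.

If a step adds $j\ge4\ell$ new terminals, they can be reached from $y$ with weight at most $\ell+j/2\le3j/4$. So $r$ reaches the final set $D(y)$ with weight at most $L+\frac34|D(y)|$. This weight is at least $|D(y)|$, and therefore $|D(y)|\le4L$. By the stopping rule, $|B(Z)\setminus D(Y)|<4\ell$ always.

*Step 3: the entropy of a copy.* The copy $X_1$ lies in $B(Z)$. Given $Y$ and $Z=v$, it equals any particular terminal with probability at most $\sigma_{1/2}(v)/(k\,p_{1/2}(v))$. Consequently

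$$\Pr[X_1\notin D(Y)]\le\frac{4\ell}k\sum_v\sigma_{1/2}(v)\le\frac{12\ell L}k=\frac1{\ln k}.$$

Given $Y$, describe $X_1$ by saying whether it lies in $D(Y)$, and then naming it within $D(Y)$ or within $S$. This shows that

$$H(X_1\mid Y)\le\ln2+\ln(4L)+1\le\ln(22L).\tag{3}$$

By (2) and (3),

$$H(X_1\mid Y)-H(X\mid Z)\le\ln(66L^2/k)=\beta .$$

Also $H(X\mid Z)=H(X_1\mid Y,Z)\le\ln(22L)\le\frac12\ln k+\frac\beta2+1$. Using (2) again,

$$H(X\mid Y)-H(X\mid Z)\ge\tfrac12\ln k-\tfrac32\beta-\ln\ln k-1\ge\tfrac{11}{28}\ln k-\ln\ln k-1\ge0.38\ln k .$$

Lemma 3.1 now gives

$$H(Z)\ge\frac{(0.38\ln k)^2}{2\beta}=7\,(0.38)^2\ln n>\ln n .$$

This is impossible, because $Z$ takes at most $n$ values. ∎

**THEOREM 3.1.** *Let $2\le k<n$ and $m=\log n/\log k$. Then $\Gamma(k,n)=O(k^{1/2-1/(28m)})$, with an absolute constant.*

*Proof.* Combine Lemmas 2.1 and 3.2, noting that $\phi(k)=k^{1/2-1/(28m)}$. ∎

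## 4 Integrality Gap

Our graphs are assembled from the following objects. They are relatives of Ruzsa–Szemerédi graphs [1, 9] and of the placement delivery arrays of coded caching [10]. The sets $D(y)$ play the role of the sets $J_u$ in [7, Lemma 3.1].

**DEFINITION 4.1.** *A $(P,R)$-array consists of nonempty finite sets $U,Y,Z$, a coloring of some of the pairs in $U\times Y$ with colors from $Z$, and a set $D(y)\subseteq U$ for each $y\in Y$, such that:*

*(a) every $u\in U$ is in at least $|Y|/2$ colored pairs;*

*(b) if distinct pairs $(u,y)$ and $(u',y')$ have the same color, then $u'\ne u$ and $u'\in D(y)$;*

*(c) $|Z|\le|U||Y|/P$, and the average of $|D(y)|$ over $y\in Y$ is at most $|U|/R$.*

The example of [13] is a $(\sqrt k,\sqrt k)$-array. There $U$ is the set of terminals, $Y$ is the family of its $\sqrt k$-element subsets, and $D(y)=y$. A pair with $u\notin y$ has color $y\cup\{u\}$.

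Now let $s$ arrays be given, the $i$th being a $(P_i,R_i)$-array on $U_i,Y_i,Z_i$. We will use $s=1$ and $s=2$. Define sets of *states* by

$$\Sigma_0=Y_1\times\dots\times Y_s,$$
$$\Sigma_i=U_1\times\dots\times U_{i-1}\times Z_i\times Y_{i+1}\times\dots\times Y_s\qquad(1\le i\le s).$$

The graph $G$ has $2s+3$ levels of nodes:

1. the root $r$;
2. one level with a node $\sigma^+$ for each $\sigma\in\Sigma_0$;
3. for each $i=1,\dots,s$, two levels with nodes $\sigma^-$ and $\sigma^+$ for each $\sigma\in\Sigma_i$;
4. the terminals $S=U_1\times\dots\times U_s$, so that $k=\prod_i|U_i|$.

There are two kinds of edges.

1. Each state $\sigma\in\Sigma_i$ has a *state edge* from $\sigma^-$ to $\sigma^+$, where $\sigma^-=r$ if $i=0$. Its weight is $\prod_{j>i}|D(y_j)|$, with the $y_j$ read from $\sigma$. The empty product is 1.
2. Each choice of colored pairs $(u_1,y_1),\dots,(u_s,y_s)$, with colors $z_1,\dots,z_s$, determines states $\sigma_0\in\Sigma_0,\dots,\sigma_s\in\Sigma_s$ with these coordinates. We join $\sigma_{i-1}^+$ to $\sigma_i^-$ for $1\le i\le s$, and $\sigma_s^+$ to $(u_1,\dots,u_s)$, by edges of weight 0. The resulting path from $r$ to the terminal is called *canonical*.

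The number of vertices is $1+|\Sigma_0|+2\sum_{i\ge1}|\Sigma_i|+k$.

**LEMMA 4.1.** *The graph $G$ satisfies*

$$\mathrm{LP}\le2^sk\left(\frac1{R_1\cdots R_s}+\sum_{i=1}^s\frac1{P_iR_{i+1}\cdots R_s}\right).$$

*Proof.* For the terminal $(u_1,\dots,u_s)$, choose the $y_i$ independently, each uniformly among those for which $(u_i,y_i)$ is colored. The distribution of the canonical path is a flow of value 1.

By (a), each value of $y_i$ has probability at most $2/|Y_i|$. By (b), $u_i$ and the color $z_i$ determine $y_i$, so each value of $z_i$ also has probability at most $2/|Y_i|$. It is therefore enough to give each state edge of $\Sigma_i$ the capacity $\prod_{j\ge\max(i,1)}(2/|Y_j|)$. All other edges get capacity 1.

By (c), the state edges of $\Sigma_0$ contribute at most $\prod_j(2|U_j|/R_j)$ to the objective. For $i\ge1$, those of $\Sigma_i$ contribute at most

$$\prod_{j<i}|U_j|\cdot\frac{2|Z_i|}{|Y_i|}\cdot\prod_{j>i}\frac{2|U_j|}{R_j}\le\frac{2^sk}{P_iR_{i+1}\cdots R_s}.\qquad∎$$

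For $s=1$ the next lemma is the counting argument of [7, 13]. Charging each terminal to one stage of its unique history is also used in the hardness reductions of [2, 5].

**LEMMA 4.2.** *Every tree in $G$ that contains $j$ terminals has weight at least $j$.*

*Proof.* Consider the tree path to a terminal $(u_1,\dots,u_s)$. It need not be canonical, but it passes through states $\sigma_0,\dots,\sigma_s$. Edges of the second kind preserve the coordinates that their two ends have in common. So $\sigma_0=(y_1,\dots,y_s)$ and $\sigma_i=(u_1,\dots,u_{i-1},z_i,y_{i+1},\dots,y_s)$ for some $y_i$ and $z_i$.

Let $i$ be the largest index with $u_i\notin D(y_i)$, or let $i=0$ if there is none. Charge the terminal to the state edge of $\sigma_i$. We show that the number of charges to an edge is at most its weight.

A terminal charged to $\sigma_0$ lies in $\prod_jD(y_j)$, whose size is the weight of that edge.

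Now fix a state edge $\sigma_i$ of the tree with $i\ge1$. The tree path above it is unique, so $y_1,\dots,y_s$ are fixed. Since this path enters $\sigma_i$, some pair $(u^*,y_i)$ has color $z_i$; fix one. Let $(u_1,\dots,u_s)$ be charged to $\sigma_i$. The edge by which its path leaves $\sigma_i^+$ shows that some pair $(u_i,y')$ has color $z_i$. Since $u_i\notin D(y_i)$, property (b) forces the two pairs to coincide, so $u_i=u^*$.

The coordinates $u_1,\dots,u_{i-1}$ are fixed by $\sigma_i$, and $u_j\in D(y_j)$ for $j>i$. This leaves at most $\prod_{j>i}|D(y_j)|$ terminals. ∎

Thus $\mathrm{OPT}\ge k$ and $d_{\mathrm{OPT}}\ge1$, and both gaps are at least $k/\mathrm{LP}$. It remains to construct small arrays.

Let $W$ be a finite vector space over a prime field $\mathbb F_p$. Consider $N=J|W|$ *cells*, the elements of $\{1,\dots,J\}\times W$, grouped into $J$ *blocks* by their first coordinate. A vector $c\in W^J$ *shifts* the cell $(i,g)$ to $(i,g+c_i)$.

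A *random frame* is a random set $A$ of exactly $h$ cells whose distribution is invariant under all shifts. Let $A'$ be an independent sample of the frame, and let $c\in W^J$ be uniform and independent. Define

$$\lambda_0=\mathbb E\,2^{-|(A+c)\setminus A|},\qquad\lambda_1=\mathbb E\,2^{-|A'\setminus A|}.$$

**LEMMA 4.3.** *Let a random frame be given. Let $Q\le|W|^J$ be a power of $p$, let $M\ge1$ be an integer, and let $R\ge2$ satisfy*

$$Q\lambda_0+Q(M-1)\lambda_1\le1/R .$$

*Then there is a $(QM,R)$-array with $|U|=2^h$, $|Y|=M2^{N-h}$ and $|Z|\le2^N/Q$.*

*Proof.* Choose a uniformly random subspace $C\subseteq W^J$ of size $Q$, and independent frames $A_1,\dots,A_M$. Put $\mu(t,t',c)=|(A_{t'}+c)\setminus A_t|$ and

$$\delta=\frac1M\sum_{t=1}^M\ \sum_{(t',c)\ne(t,0)}2^{-\mu(t,t',c)},$$

where $(t',c)$ ranges over $\{1,\dots,M\}\times C$ here and below.

A nonzero vector belongs to $C$ with probability at most $Q/|W|^J$. So the terms with $t'=t$ contribute at most $Q\lambda_0$ to $\mathbb E\,\delta$. By shift invariance, the other terms contribute $Q(M-1)\lambda_1$. Fix a choice with $\delta\le1/R$.

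Order each $A_t$ arbitrarily, and carry this order over to its shifts. For an assignment $\omega$ of bits to all cells, let $\omega[t,c]\in\{0,1\}^h$ be the string read on $A_t+c$. Let $\omega^c$ be the assignment with $\omega^c(i,g)=\omega(i,g+c_i)$. This defines an action of $C$, and $\omega^c[t,0]=\omega[t,c]$.

Let $U=\{0,1\}^h$. Let $Y$ consist of the pairs $y=(t,\eta)$, where $\eta$ assigns bits to the cells outside $A_t$. Writing $u$ into $A_t$ extends $\eta$ to an assignment $\omega$ with $\omega[t,0]=u$. In this way the pairs $(u,y)$ correspond bijectively to the pairs $(t,\omega)$.

Color $(u,y)$ if $\omega[t',c]\ne u$ for all $(t',c)\ne(t,0)$. Its color is the orbit $\{\omega^c:c\in C\}$, and $Z$ is the set of colors used. Finally, let

$$D(t,\eta)=\{\omega[t',c]:\ \omega\text{ extends }\eta,\ (t',c)\ne(t,0)\}.$$

*Property (a).* Fix $u$, $t$ and $(t',c)$. The equation $\omega[t',c]=u$ prescribes $\mu(t,t',c)$ distinct bits of $\eta$. Hence $(u,y)$ is uncolored for at most a fraction $\delta\le1/2$ of all $y$.

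*Property (b).* Two distinct pairs $(u,y)$ and $(u',y')$ of the same color correspond to $(t,\omega)$ and $(t',\omega^c)$ with $(t',c)\ne(t,0)$. Then $u'=\omega[t',c]$. This string lies in $D(y)$, and it differs from $u$ because $(u,y)$ is colored.

*Property (c).* For a colored pair, $\omega^c\ne\omega$ for all $c\in C\setminus\{0\}$. Every color is thus an orbit of size $Q$, and $|Z|\le2^N/Q=|U||Y|/(QM)$. For fixed $y=(t,\eta)$ and $(t',c)$, the assignment $\eta$ determines $\mu(t,t',c)$ bits of $\omega[t',c]$. So $(t',c)$ contributes at most $2^{h-\mu(t,t',c)}$ strings to $D(y)$. The average of $|D(y)|$ is therefore at most $2^h\delta\le|U|/R$. ∎

**Remark:** With $W=\mathbb F_2$, $M=1$ and one cell of each block in the frame, the shifts are the swaps of Alon, Moitra and Sudakov [1, Section 2.2]. The bound on $|D(y)|$ says that reading the wrong cells produces few strings. This resembles the way a false answer shrinks a set of labels in [2, 5].

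**THEOREM 4.1.** *Let $2\le k<n$ and $m=\log n/\log k$. Then $\Gamma(k,n)\ge\frac19k^{1/2-3/(2m)}$.*

*Proof.* Gaps are at least 1, so we may assume $m>3$. Let $q$ be the power of two with $m/2<q\le m$, and let $W$ be a space of size $q$ over $\mathbb F_2$. Put $J=\lfloor\log_2k\rfloor$ and $k'=2^J>k/2$.

Let the frame contain one uniformly random cell from each block, chosen independently. Then $h=J$ and

$$\lambda_0=\left(\frac1q+\frac{q-1}{2q}\right)^J=\frac{(1+1/q)^J}{k'} .$$

Put $\gamma=\lambda_0^{-1/2}\le\sqrt{k'}$. Since $2q>m$ and $1/\ln2<3/2$,

$$\gamma\ge\sqrt{k'}\,e^{-J/(2q)}\ge\frac1{\sqrt2}\,k^{1/2-3/(2m)} .$$

As $6\sqrt2<9$, it suffices to obtain a gap of $\gamma/6$. We may therefore assume $\gamma>6$, which implies $k'>36$.

Let $Q$ be the power of two with $\gamma/2<Q\le\gamma$, so that $Q\ge4$ and $Q\lambda_0\le1/\gamma$. Lemma 4.3 with $M=1$ gives a $(Q,\gamma)$-array. Its graph, with $s=1$, has $k'$ terminals. The number of vertices is at most

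$$1+(k')^{q-1}+2(k')^q/Q+k'\le(k')^q\left(\frac12+\frac3{k'}\right)\le k^m=n .$$

Lemma 4.1 gives $\mathrm{LP}\le2k'(1/\gamma+1/Q)\le6k'/\gamma$, and Lemma 4.2 completes the proof. ∎

**COROLLARY 4.1.** *For large $k$, a gap of $\sqrt k/26$ occurs with at most $k$ terminals and $\lceil k^{\log_2k}\rceil$ vertices. For each fixed $c>0$, a gap of $c\sqrt k$ requires $k^{\Omega(\log k)}$ vertices. For fixed $0<\epsilon<1/2$ and large $k$, a gap of $k^{1/2-\epsilon}$ occurs with $\lceil k^{2/\epsilon}\rceil$ vertices and requires at least $k^{1/(29\epsilon)}$.*

*Proof.* For the two constructions, use Theorem 4.1 with $m\ge\log_2k$ and with $m\ge2/\epsilon$. By Theorem 3.1, a gap of $c\sqrt k$ forces $k^{1/(28m)}=O(1/c)$, and a gap of $k^{1/2-\epsilon}$ forces $k^{1/(28m)}=O(k^\epsilon)$. ∎

To obtain a large gap in terms of $n$, we take $s=2$. By Lemmas 4.1 and 4.2, a gap of order $\gamma$ follows if $P_1=R_1=\gamma/R_2$ and $P_2$ is of order $\gamma$. The advantage is that no state stores a color from both arrays.

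**THEOREM 4.2.** *For all large $n$ there is a graph with seven levels and at most $n$ vertices on which both LPs have gap $\Omega(n^{2/15})$.*

*Proof.* Let $\tau=\lfloor(\log_2n)/7500\rfloor$ and $\gamma=2^{1000\tau}=\Omega(n^{2/15})$. We use the numerical bounds

$$\log_2\frac85>0.678,\qquad\log_2\frac{14}5>1.485,\qquad\log_2\frac{224}{40+25\sqrt2}>1.571 .$$

*The first array.* Use the frame of Theorem 4.1 with $|W|=4$ and $J=1003\tau$. Then $\lambda_0=(5/8)^J\le2^{-680\tau}$. Apply Lemma 4.3 with $M=1$ and $Q=R=2^{340\tau}$. We obtain $P_1=R_1=2^{340\tau}$ and

$$|U_1|=2^{1003\tau},\qquad|Y_1|=2^{3009\tau},\qquad|Z_1|\le2^{3672\tau}.$$

*The second array.* Let $W=\mathbb F_7$ and $J=1058\tau$. The set $F=\{1,2,4\}$ is a perfect difference set, so it meets each of its six other translates in exactly one point.

Choose half of the blocks uniformly at random. In each of them the frame contains a uniformly random translate of $F$. In each remaining block it contains a uniformly random translate of $W\setminus F$. The translates are chosen independently. Thus $N=7406\tau$ and $h=3703\tau$.

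Two sets of $h$ cells satisfy $|A'\setminus A|=|A\triangle A'|/2$. So we compute the mean of $2^{-d/2}$ in one block, where $d$ is the size of the symmetric difference of two independent uniform translates.

- If both are translates of $F$, or both of $W\setminus F$, then $d=0$ with probability $1/7$ and $d=4$ otherwise. The mean is $(1+6/4)/7=5/14$.
- If there is one of each kind, then $d=7$ with probability $1/7$ and $d=3$ otherwise. The mean is $(2^{-7/2}+6\cdot2^{-3/2})/7=25\sqrt2/112$.

The first case gives $\lambda_0=(5/14)^J\le2^{-1571\tau}$.

To bound $\lambda_1$, choose the kind of each block of $A$ and $A'$ by independent fair coins. With probability at least $(J+1)^{-2}$, both sets have exactly $J/2$ blocks of each kind. Conditionally on this event they are two independent frames. Hence

$$\lambda_1\le(J+1)^2\left(\frac12\cdot\frac5{14}+\frac12\cdot\frac{25\sqrt2}{112}\right)^J=(J+1)^2\left(\frac{40+25\sqrt2}{224}\right)^J\le(J+1)^2\,2^{-1662\tau}.$$

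Let $Q$ be the largest power of 7 not exceeding $2^{910\tau}$, and let $M=2^{90\tau}$. For large $\tau$,

$$Q\lambda_0+QM\lambda_1\le2^{-661\tau}+(J+1)^2\,2^{-662\tau}\le2^{-660\tau}.$$

Lemma 4.3 gives an array with $P_2=QM\ge\gamma/7$, $R_2=2^{660\tau}$ and

$$|U_2|=2^{3703\tau},\qquad|Y_2|=2^{3793\tau},\qquad|Z_2|\le7\cdot2^{6496\tau}.$$

*The graph.* With $s=2$ we have

$$|\Sigma_0|=|Y_1||Y_2|=2^{6802\tau},\qquad|\Sigma_1|=|Z_1||Y_2|\le2^{7465\tau},$$
$$|\Sigma_2|=|U_1||Z_2|\le7\cdot2^{7499\tau},\qquad k=|U_1||U_2|=2^{4706\tau}.$$

For large $\tau$ there are at most $2^{7500\tau}\le n$ vertices. Since $R_1R_2=P_1R_2=\gamma$, Lemma 4.1 gives

$$\mathrm{LP}\le4k\left(\frac1\gamma+\frac1\gamma+\frac7\gamma\right)=\frac{36k}\gamma .$$

By Lemma 4.2, both gaps are at least $\gamma/36$. ∎

**Comment:** Theorems 3.1 and 4.1 determine the loss in the exponent of $k$ only up to a constant factor, and we do not claim that the exponent $2/15$ is optimal. Our graphs have a constant number of levels, so a constant number of rounds of the hierarchies in [4, 8] reduces their gap to $O(\log k)$.
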